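# Polynomial-Cost Controllability of Heterogeneous Even-Order Agents on Fixed Undirected Unit-Weight Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous local gains are known to make a connected network of controllable agents controllable from one leader, but the required effort may be exponential in the number $n$ of agents. This paper determines when the gains can make it polynomial. The graph is undirected with unit weights, and no link may be reweighted or removed. The agents are drawn from a finite library of single-input linear models. Each agent has a tunable local state feedback and broadcasts one tunable scalar output. It is proved that gains, time, input energy and state energy can all be kept polynomial in $n$ on every leader-follower connected graph if and only if every model in the library is controllable and has even order. The gains are constructed explicitly and are bounded independently of $n$. The exponent is large, but depends only on the library. For odd-order agents on a star, the cost is at least $\exp(c\sqrt n)$. One additional integrator per odd-order agent removes this obstruction.

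**Keywords:** Heterogeneous multi-agent networks; Control energy; Feedback gain; Leader-follower connected.

## 1 Introduction

The aim of leader-follower control is to steer a large network through a few of its agents. Two questions arise: whether every target can be reached, and whether the effort remains reasonable as the network grows.

The first question has been studied extensively since Tanner [2]. For identical agents, graph symmetries obstruct controllability [3], so leader-follower connectedness [4] is necessary but not sufficient. Heterogeneity changes this picture [5, 6]. In particular, Zhao, Chen, Guan and Wang [1] showed that, with individually chosen gains, a network is controllable exactly when its agents are controllable and its graph is leader-follower connected. Their design leaves the links untouched. A related genericity theorem for Schrödinger operators on graphs appears in [7]. These results are qualitative.

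The known answers to the second question are mostly negative. Pasqualetti, Zampieri and Bullo [8] proved that symmetric discrete-time networks with a fixed stability margin and boundedly many inputs require exponential energy. Related obstructions are given in [9, 10], and Sun and Motter [11] pointed out that control trajectories may make large excursions. Positive results use additional structure, such as anisotropic couplings [12]. Lindmark and Altafini [13] observed that eigenvalues near the imaginary axis reduce the energy. Oscillatory dynamics alone are not enough, since an impurity or disorder can hide a mode exponentially well from the boundary of an oscillator network [14]. If links may be reweighted and removed, one can pass to a spanning tree and prescribe the spectral data by Duarte's theorem [15].

That freedom is absent in [1], where each agent receives only a fixed sum of its neighbors' outputs. The gains must then differ enough to separate all modes, without trapping any mode far from the leader. To my knowledge, no earlier result achieves this at subexponential cost on every connected graph.

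This paper achieves it at polynomial cost for undirected unit-weight graphs, with no assumption on degree or diameter. The protocol is that of [1], except that its local feedback vector is also a design parameter. The contributions are as follows.

1. On every connected graph, two parameters per vertex suffice to pass the Popov–Belevitch–Hautus (PBH) test with an inverse-polynomial margin (Theorem 1).
2. Controllable even-order agents from a finite library can be steered at polynomial cost on every leader-follower connected graph, using one scalar input (Theorem 2).
3. Odd-order agents on a star have cost at least $\exp(c\sqrt n)$ (Theorem 3). This gives a necessary and sufficient condition on the library (Theorem 4).

Section 2 sets up the model, and Section 3 proves the results. Section 4 contains examples, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell^1$ norm. The indicator of $S$ is $1_S$, the coordinate vectors are $\mathbf e_v$, and $a_+=\max(a,0)$. Positive constants $C,c$ may change from line to line. They are absolute in Theorem 1 and depend only on the library afterwards.

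## 2 Preliminaries

### 2.1 Graph theory

All graphs are finite, simple and undirected, with unit weights. Adjacency is written $x\sim y$, and $\mathcal A$ is the adjacency matrix. In a rooted tree, $p(v)$ is the parent of $v$, and each vertex counts as its own descendant.

**Definition 1** ([4]). A graph with a set of leaders is *leader-follower connected* if every vertex is joined to a leader by a path.

### 2.2 Model formulation

A *library* is a finite set $\mathcal F$ of real single-input pairs $(A,b)$, possibly of different orders. A network over $\mathcal F$ consists of a graph on $n\ge2$ agents, a set of leaders, and a model $(A_i,b_i)\in\mathcal F$ of order $m_i$ for each agent. Its dynamics are

$$
\dot x_i=A_ix_i+b_iu_i,\qquad 
u_i=-\alpha_i^Tx_i+\sum_{j\sim i}(\beta_j^Tx_j-\beta_i^Tx_i)+u_{oi},\tag{1}
$$

where $u_{oi}=0$ for followers. Only the constant gains $\alpha_i,\beta_i\in\mathbb R^{m_i}$ are designed. In [1], $\alpha_i$ is chosen to move the poles of agent $i$ to the origin. Here it may place them elsewhere.

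**Definition 2.** For $M\ge2$, Network (1) is *$M$-controllable* if there are gains with $\|\alpha_i\|,\|\beta_i\|\le M$ and a time $T\le M$ such that any state in the unit ball can be steered to any other in time $T$ with

$$
\int_0^T\big(\|u_o(t)\|^2+\|x(t)\|^2\big)\,dt\le M .
$$

The *cost* of the network is the infimum of such $M$, or $\infty$ if there is none.

## 3 Main results on polynomial-cost controllability

The design turns the agents into oscillators. The graph is divided into induced paths, called wires, and each wire receives a frequency band inside the band of the wire that feeds it. Section 3.1 chooses the wires so that the remaining edges have limited influence. Section 3.2 analyzes one wire, and Section 3.3 combines the estimates. Section 3.4 returns to Network (1).

### 3.1 Decomposition of the topology into wires

Fix a connected graph with a root $o$. We delete its vertices one at a time and record a number $s_v$ when $v$ is deleted. Let $U$ be the set of remaining vertices. Call $v\in U\setminus\{o\}$ *removable* if $U\setminus\{v\}$ induces a connected graph. Define the *load*

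$$
w_U(v)=1+\sum\{s_y:\ y\notin U,\ v\text{ is the only neighbor of }y\text{ in }U\}.
$$

At each step, delete a removable vertex $v$ of least load and set $s_v=w_U(v)$. A removable vertex exists while $|U|>1$, for example a non-root leaf of a spanning tree. Delete $o$ last, with the same rule for $s_o$. The words *earlier* and *later* refer to this order.

For $y\ne o$, let $p(y)$ be the latest neighbor of $y$. It is later than $y$, because $U$ stays connected. Thus $p$ defines a spanning tree rooted at $o$, and every $U$ is closed under taking parents. The vertices counted in $w_U(v)$ are children of $v$, and all its children are counted when $v$ is deleted. Hence $s_v$ is the number of descendants of $v$, and

$$
s_v\ge w_U(v)+\sum_{y\in U,\ p(y)=v}s_y\qquad(v\in U).\tag{2}
$$

**Lemma 1.**

(a) If $y$ is earlier than $v$, then $s_y\le s_v$.

(b) If $y$ has a later neighbor other than $p(y)$, then $s_{p(y)}\ge2s_y$.

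(c) If $u,u'$ are later neighbors of $y$ and $u'$ is a proper descendant of $u$, then $s_u\ge s_{u'}+s_y$.

**Proof.** Let $U$ be the remaining set just before $y$ is deleted.

For (a), it suffices to treat the next deleted vertex $v$, and we may assume $v\ne o$. If $v$ is removable in $U$, then $s_v\ge w_U(v)\ge s_y$. Otherwise $U\setminus\{v\}$ is disconnected while $U\setminus\{v,y\}$ is connected. Then $v$ is the only neighbor of $y$ in $U$, so $v=p(y)$ and $s_v>s_y$.

For (b) and (c), we use the following claim. Let $q\in U$ have parent $u$. Suppose that an edge inside $U$ joins a descendant of $q$ to a vertex that is neither $u$ nor a descendant of $q$. Then $s_u\ge s_q+s_y$.

If $u$ has a second child in $U$, the claim follows from (a). Otherwise the second endpoint of the edge is not a descendant of $u$. Hence $u\ne o$, and the edge keeps $U\setminus\{u\}$ connected. So $u$ is removable, $w_U(u)\ge s_y$, and (2) proves the claim.

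For (b), take $q=y$ and the edge to the other later neighbor. For (c), let $q$ be the child of $u$ leading to $u'$, and take the edge $u'y$. Here $y\ne q$, since $u'$ is later than $y$. Also $y$ is not a proper descendant of $q$, since $p(y)$ is not earlier than $u$. ∎

Define the *level* $\lambda(v)=\lfloor\log_2s_v\rfloor$. A vertex has at most one child of its own level. The tree therefore splits into maximal downward paths of constant level, called *wires*. This splitting is the usual centroid-path decomposition [16]. The purpose of Lemma 1 is to control the edges outside the tree.

Number each wire $1,\dots,\ell$, starting from its *head*, the vertex nearest the root. The wires form a rooted tree in which levels strictly decrease away from the root.

**Lemma 2.**

(a) If $x\sim y$ and $y\ne o$, then $\lambda(x)\le\lambda(p(y))$.

(b) Every wire is an induced path. If an edge $xy$ joins different wires and $y$ is earlier than $x$, then $y$ is a head and $\lambda(y)\le\lambda(x)$.

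(c) A vertex $v$ has at most $2^{1+(\lambda(P)-\lambda(v))_+}$ neighbors in a wire $P$.

(d) Fewer than $2^{d+1}$ wires of level $\lambda(P)-d$ descend from $P$.

**Proof.** Part (a) follows from Lemma 1(a).

For (b), an ancestor adjacent to $y$ is not later than $p(y)$, so it equals $p(y)$. Thus wires are induced. For an edge between different wires, $y$ is a head by definition if $x=p(y)$, and by Lemma 1(b) otherwise. The inequality follows from Lemma 1(a).

Part (c) is clear if $v\in P$. Otherwise, by (b), at most one neighbor of $v$ in $P$ is earlier than $v$. If there are $t\ge1$ later ones, then $\lambda(P)\ge\lambda(v)$, and Lemma 1(c) gives $(t-1)s_v<2^{\lambda(P)}$. Hence $t\le2^{\lambda(P)-\lambda(v)}$.

For (d), the heads of these wires have disjoint subtrees of size at least $2^{\lambda(P)-d}$. All of them lie in one subtree of size less than $2^{\lambda(P)+1}$. ∎

A *spine* $\mathcal S$ consists of a wire and all its ancestor wires. If a vertex $x$ is off $\mathcal S$, let $P$ be its nearest ancestor wire in $\mathcal S$, and define its *rank* by

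$$
\delta(x)=\lambda(P)-\lambda(x)\ge1 .
$$

A *side edge* of a wire $P$ is an edge $vx$ with $v$ a non-head vertex of $P$ and $x\notin P$. By Lemma 2(b), $x$ is a head and $\lambda(x)\le\lambda(P)$. So $x$ is off the spine ending at $P$. Its rank relative to that spine is called the rank of the side edge.

**Lemma 3.** Let $\mathcal S$ be a spine.

(a) If $x$ is off $\mathcal S$ and $v\sim x$, then $\lambda(v)\le\lambda(x)+\delta(x)$. Fewer than $2^{\delta+1}$ wires off $\mathcal S$ have a given level and rank $\delta$.

(b) Every edge between two wires of $\mathcal S$ joins a head to its parent wire.

(c) A wire $P$ has at most $8\cdot4^\delta$ side edges of rank $\delta$. If $P\in\mathcal S$ and $vx$ is a side edge of $P$ with $x$ off $\mathcal S$, then the rank of this edge is $\delta(x)$.

**Proof.** For (a), we have $\lambda(v)\le\lambda(p(x))\le\lambda(x)+\delta(x)$. The count follows from Lemma 2(d), since a spine has at most one wire of each level.

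For (b), the earlier endpoint $y$ is a head, and the other endpoint has level between $\lambda(y)$ and $\lambda(p(y))$. The only other wire of $\mathcal S$ in this range is the parent wire.

For (c), a side edge of rank $\delta$ has $\lambda(x)=\lambda(P)-d$ with $0\le d\le\delta$. By (a) and Lemma 2(c), there are at most $\sum_{d=0}^\delta2^{\delta+1}2^{d+1}\le8\cdot4^\delta$ such edges. Finally, every proper ancestor of $x$ has level at least $\lambda(p(x))\ge\lambda(P)$. At these levels, $\mathcal S$ coincides with the spine ending at $P$. ∎

### 3.2 Transmission along one wire

A *profile* is a sequence $\sigma:\mathbb Z\to[1,\infty)$ satisfying

$$
\sum_j\sigma_j^{-1}\le1,\qquad \sigma_{j\pm1}\le2\sigma_j,\qquad \sigma_{j-1}+\sigma_{j+1}\le2\sigma_j+\tfrac14 .\tag{3}
$$

It determines increasing masses $\rho_j=1+\sum_{k=1}^{j-1}\sigma_k^{-1}\in[1,2]$ for $j\ge1$.

In the next lemma, $\eta$ represents the amplitude at the head of a child wire, and $S$ is its set of contacts. The constants depend neither on the length of the wire nor on $S$. The quadratic form in the proof is a discrete version of the one in the Sonin–Pólya theorem [17, §7.31].

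**Lemma 4.** For every profile and every $\ell\ge1$, there are disjoint open intervals $\Omega_1,\dots,\Omega_\ell\subset(0,2)$, of lengths $|\Omega_i|=1/(32\sigma_i^2)$, with the following property. Suppose $\psi_0=\psi_{\ell+1}=0$ and

$$
e\rho_j\psi_j-\psi_{j-1}-\psi_{j+1}=g_j+\eta1_S(j),\qquad1\le j\le\ell,\tag{4}
$$

where all quantities are real. Assume either that $\eta=0$, or that $\emptyset\ne S\subset\{1,\dots,\ell\}$ and $e\in\Omega_{\min S}$. Then, with $\Phi=|\psi_1|+\|g\|_1$,

$$
|\eta|\le\sqrt2\,\Phi,\qquad|\psi_j|\le2^9\sigma_j\Phi\quad(1\le j\le\ell).
$$

**Proof.** Write $z_j=e\rho_j$. Define $\phi_{\ell+1}=0$, $\phi_\ell=1$, and $\phi_{j-1}=z_j\phi_j-\phi_{j+1}$ for $j=\ell,\dots,1$.

*Step 1: the intervals.* We choose $\Omega_i\subset(0,\infty)$ so that, for $e\in\Omega_i$,

$$
\phi_{i-1}<\phi_i,\qquad\phi_i>\phi_{i+1}>\dots>\phi_{\ell+1}=0.\tag{5}
$$

Condition (5) holds for at most one $i$, and it implies $e\le z_i<2$. So the intervals will be disjoint subsets of $(0,2)$. For $i=\ell$, take $\Omega_\ell=(0,1/(32\sigma_\ell^2))$.

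Let $i<\ell$. The inequalities $\phi_i>\dots>\phi_\ell$ hold for large $e$. Let $(e_0,\infty)$ be the maximal half-line on which they hold. Since $\phi_{\ell-1}=e\rho_\ell$, we have $e_0\ge1/2$.

For $e\ge e_0$ and $i\le j\le\ell$, put $r_j=\phi_{j+1}/\phi_j$. Then $r_\ell=0$ and $1/r_{j-1}=z_j-r_j$. Because $z_j$ increases with $j$, downward induction gives $r_i\ge r_{i+1}\ge\dots\ge r_\ell$. At $e_0$ some $r_j$ equals $1$, so $r_i(e_0)=1$.

Put $\gamma=1-r_i$. Differentiating the recursion gives, for $e>e_0$,

$$
\frac{d\gamma}{de}=\sum_{j=i+1}^{\ell}\rho_j(r_i\cdots r_{j-1})^2\le\frac{2r_i^2}{1-r_i^2}\le\frac1\gamma .
$$

Hence $\gamma^2\le2(e-e_0)$. On $\Omega_i=(e_0,e_0+1/(32\sigma_i^2))$ we therefore have $0<\gamma<1/(4\sigma_i)$. On this interval,

$$
z_{i+1}\le r_i^{-1}+r_i\le2+\gamma,\qquad z_{i+1}-z_i=e/\sigma_i>2\gamma .
$$

Thus $z_i<1+r_i$, which says $\phi_{i-1}<\phi_i$. This proves (5).

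*Step 2: transfer matrices.* We may assume $e\ge0$. Indeed, if $e<0$ then $\eta=0$, and we replace $\psi_j$ by $(-1)^j\psi_j$. For $0\le z<2$, define

$$
F_z(a,b)=ab+\frac{(a-b)^2}{2-z}=\frac{(a+b)^2}4+\frac{2+z}{2-z}\,\frac{(a-b)^2}4 .
$$

This form increases with $z$, and $F_0=(a^2+b^2)/2$. It is invariant under $M_z:(a,b)\mapsto(b,zb-a)$. When $z$ increases, $F_z$ grows by at most the same factor as $(2+z)/(2-z)$. These factors telescope, so

$$
\|M_{z_j}\cdots M_{z_k}\|\le\frac2{\sqrt{2-z_j}}\qquad(1\le k\le j,\ z_j<2).\tag{6}
$$

*Step 3: the bound on $\eta$.* Suppose $\eta\ne0$, and let $i=\min S$ and $r=\phi_{i+1}/\phi_i$. By (5), $2-z_i>1-r>0$, and so $F_{z_i}(\phi_i,\phi_{i+1})\le\phi_i^2$. Invariance and monotonicity of $F$ give $\phi_j^2\le2\phi_i^2$ for $0\le j\le i$. The same bound holds for $j>i$ by (5).

Multiplying (4) by $\phi_j$ and summing gives

$$
\phi_0\psi_1=\sum_j\phi_jg_j+\eta\sum_{j\in S}\phi_j .
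$$

The last sum is at least $\phi_i$. Therefore $|\eta|\le\sqrt2\,\Phi$.

*Step 4: the oscillatory part.* Let $\tau$ be the number of indices $j\in\{1,\dots,\ell\}$ with $z_j\le2$. For $1\le j<\tau$,

$$
2-z_j\ge\frac1{2\sigma_j}.
$$

This follows from $z_{j+1}-z_j=e/\sigma_j$ if $e\ge1/2$, and from $z_j<1$ otherwise.

If $\eta\ne0$ and $i\le j<\tau$, we also have $j-i+1\le\pi/\sqrt{2-z_j}$. This is clear for $j=i$. For $j>i$, the positive numbers $\phi_i,\dots,\phi_{j+1}$ satisfy $\phi_{k-1}+\phi_{k+1}\le z_j\phi_k$ for $i<k\le j$. So the largest adjacency eigenvalue $2\cos(\pi/(j-i+1))$ of a path on $j-i$ vertices is at most $z_j$, which gives the inequality.

Solve (4) forward from $(\psi_0,\psi_1)$ and use (6). For $1\le j<\tau$,

$$
|\psi_{j+1}|\le\frac2{\sqrt{2-z_j}}\Big(\Phi+\frac{\pi|\eta|}{\sqrt{2-z_j}}\Big)\le21\sigma_j\Phi\le42\sigma_{j+1}\Phi .
$$

If $1\le\tau<\ell$, equation (4) at $\tau$ then gives $|\psi_{\tau+1}|\le339\sigma_{\tau+1}\Phi$. Together with $|\psi_1|\le\Phi$, this proves the required bound for all $j\le\tau+1$.

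*Step 5: the remaining part.* Suppose $Y=\max_j|\psi_j|/\sigma_j$ is attained at some $j\ge\tau+2$. Then $z_{j-1}>2$, so $e>1$ and $z_j-2\ge1/(2\sigma_j)$. By (3) and (4),

$$
Y/4\le Y(z_j\sigma_j-\sigma_{j-1}-\sigma_{j+1})\le|g_j|+|\eta|\le3\Phi .
$$

If the maximum is attained elsewhere, Step 4 applies. ∎

### 3.3 A quantitative PBH test on every connected graph

**Theorem 1.** There is an absolute constant $C$ with the following property. For every connected undirected unit-weight graph on $N\ge2$ vertices and every vertex $o$, there are diagonal matrices $D=\operatorname{diag}(d_v)$ and $K=\operatorname{diag}(k_v)$ with

$$
2\le d_v\le3,\qquad N^{-C}\le k_v\le N^{-1},
$$

such that, for all $E\in\mathbb R$ and $\psi\in\mathbb R^N$,

$$
\|\psi\|\le N^C\Big(\big\|\big(K^{-1}(EI-D)-\mathcal A\big)\psi\big\|+|\psi_o|\Big).\tag{7}
$$

**Proof.** Use the wires of Section 3.1 and the constants

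$$
R=2^{18},\qquad\Gamma=2^{32},\qquad\Theta=2^{50},\qquad\Lambda=2^{73}.
$$

We construct $D$ and $K$ first and normalize them at the end.

*Step 1: profiles.* For a wire $P$, form a list of pairs $(u,\delta)$. It contains $(1,1)$, and one pair for each side edge, recording its position $u$ on $P$ and its rank $\delta$. Set

$$
\sigma_j=\min_{(u,\delta)}\big(R^\delta+(j-u)^2/8\big).
$$

The last two conditions in (3) hold for each parabola, and hence for their minimum. By Lemma 3(c),

$$
\sum_j\sigma_j^{-1}\le\sum_{\delta\ge1}9\cdot4^\delta\big(R^{-\delta}+\pi\sqrt8\,R^{-\delta/2}\big)\le90\sum_{\delta\ge1}128^{-\delta}<1 .
$$

So $\sigma$ is a profile. Write $\sigma_v$ and $\rho_v$ for the values at a vertex $v$ of $P$. Then $\sigma_v\le R+N^2$. Moreover, for every spine,

$$
\sigma_v\le R^{\delta(x)}\quad\text{if $v$ is on the spine, $x$ is off it, and }v\sim x.\tag{8}
$$

For a head $v$ this follows from the pair $(1,1)$. Otherwise it follows from Lemma 3(c).

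*Step 2: frequency windows.* Put $\kappa_P=\Lambda^{2\lambda(P)}$. Each wire will receive a center $d_P$ and a window $I_P$, and we set

$$
d_v=d_P,\qquad k_v=\kappa_P/\rho_v\qquad(v\in P).
$$

The root wire has center $0$ and window $\mathbb R$. The window of a child $Q$ of $P$ is the open interval with center $d_Q$ and radius $\Lambda^{\lambda(P)+\lambda(Q)}$.

Working down from the root, consider the children of $P$ whose heads have parent $i\in P$. Place their windows disjointly inside $d_P+\kappa_P\Omega_i$, where $\Omega_i$ comes from Lemma 4. To see that they fit, note that such a child of level $\lambda(P)-d$ forces $\sigma_i\le R^d$, by (8). By Lemma 2(d), their total length is at most

$$
\frac{\kappa_P}{\sigma_i^2}\sum_{d\ge1}2^{d+2}\Big(\frac{R^2}\Lambda\Big)^d<\frac{\kappa_P}{32\sigma_i^2}.
$$

The windows of all children of $P$ are now disjoint and lie in $(d_P,d_P+2\kappa_P)\subset I_P$.

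Fix $E\in\mathbb R$ and put $z_v=(E-d_v)/k_v$. The wires with $E\in I_P$ form a spine $\mathcal S$. Let $x$ be off $\mathcal S$, let $P$ be its nearest ancestor wire in $\mathcal S$, and let $Q$ be the child of $P$ leading to $x$. Then $E\notin I_Q$ and $|d_x-d_Q|\le2\kappa_Q$. Consequently,

$$
|z_x|\ge\tfrac12\Lambda^{\lambda(P)+\lambda(Q)-2\lambda(x)}\ge\tfrac12\Lambda^{\delta(x)}.\tag{9}
$$

*Step 3: a weighted norm.* Given $\psi$, put

$$
f_v=z_v\psi_v-\sum_{x\sim v}\psi_x,\qquad\varepsilon=\|f\|_1+|\psi_o|.
$$

Define

$$
\omega_v=\begin{cases}
\Gamma^{-\lambda(v)}\Theta^{-\delta(v)},&v\text{ is off }\mathcal S,\\
\Gamma^{-\lambda(v)}\sigma_v,&v\text{ is a non-head vertex on }\mathcal S,\\
\Gamma^{-\lambda(p(v))},&v\ne o\text{ is a head on }\mathcal S,\\
\Gamma^{-\lambda(o)-1},&v=o,
\end{cases}
$$

and let $X=\max_v|\psi_v|/\omega_v$. We shall prove that every vertex satisfies

$$
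|\psi_v|\le\tfrac12X\omega_v+2^9(R+N^2)\varepsilon.\tag{10}
$$

This is immediate for $v=o$.

We first record two sums. For any vertex $v$, group its neighbors off $\mathcal S$ by rank $\delta$ and level $\lambda(v)+d$. Lemmas 2(c) and 3(a) give

$$
\sum_{\substack{x\sim v\\x\text{ off }\mathcal S}}\omega_x\le\Gamma^{-\lambda(v)}\sum_{\delta\ge1}2^{\delta+2}\Theta^{-\delta}\sum_{d\ge-\delta}2^{d_+}\Gamma^{-d}\le2^{-12}\Gamma^{-\lambda(v)},\tag{11}
$$

because the inner sum is at most $2\Gamma^\delta$. For $P\in\mathcal S$, parts (a) and (c) of Lemma 3 give

$$
\sum_{\substack{vx\text{ side edge of }P\\x\text{ off }\mathcal S}}\omega_x\le8\,\Gamma^{-\lambda(P)}\sum_{\delta\ge1}(4\Gamma/\Theta)^\delta\le2^{-12}\Gamma^{-\lambda(P)}.\tag{12}
$$

*Step 4: vertices off the spine.* Let $x$ be off $\mathcal S$, with rank $\delta$. Its neighbors are of three kinds.

- Those off $\mathcal S$ have total weight at most $\Gamma^{-\lambda(x)}$, by (11).
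- Non-head neighbors on $\mathcal S$ have levels $\lambda(x)+d$ with $d\ge0$, and there are at most $2^{d+1}$ for each $d$. By (8), their total weight is at most $4R^\delta\Gamma^{-\lambda(x)}$.
- Neighbors that are heads on $\mathcal S$ have weights $\Gamma^{-l}$ with distinct integers $l\ge\lambda(x)$, by Lemma 2(a). Their total weight is at most $2\Gamma^{-\lambda(x)}$.

By (9) and $R\Theta/\Lambda=1/32$,

$$
|\psi_x|\le2\Lambda^{-\delta}\big(\varepsilon+7R^\delta\Gamma^{-\lambda(x)}X\big)\le\varepsilon+\tfrac12X\omega_x .
$$

This proves (10) off the spine.

*Step 5: vertices on the spine.* Let $P\in\mathcal S$ have head $h$, and put $e=(E-d_P)/\kappa_P$. On $P$ we have $z_j=e\rho_j$.

If $P$ is the last wire of $\mathcal S$, set $\eta=0$. Otherwise let $y$ be the head of the next wire, let $S$ be its set of neighbors in $P$, and set $\eta=\psi_y$. Then $\min S=p(y)$, because $p(y)$ is the latest neighbor of $y$. By Step 2, $e\in\Omega_{\min S}$.

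Since $P$ is induced, the restriction of $\psi$ to $P$ satisfies (4). Here $g$ consists of $f$ and the contributions of all other neighbors outside $P$. By Lemma 3(b), these neighbors are either off $\mathcal S$ or are neighbors of $h$ in the parent wire.

The contributions from off $\mathcal S$ are bounded by (11) at $h$ and by (12). If there is a parent wire, let its level be $\lambda(P)+d$. It contains at most $2^{d+1}$ neighbors of $h$. Each has weight at most $R^d\Gamma^{-\lambda(P)-d}$, by (8) applied to the spine ending at that wire. Their total weight is therefore at most $(4R/\Gamma)\Gamma^{-\lambda(P)}$. Finally, $\omega_h\le\Gamma^{-\lambda(P)-1}$. Hence

$$
\Phi=|\psi_h|+\|g\|_1\le\varepsilon+\Big(\frac{1+4R}\Gamma+2^{-11}\Big)X\Gamma^{-\lambda(P)}\le\varepsilon+2^{-10}X\Gamma^{-\lambda(P)} .
$$

Lemma 4 now gives (10) for the non-head vertices of $P$. It also gives (10) for $y$, since $\omega_y=\Gamma^{-\lambda(P)}$. All vertices have been covered.

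*Step 6: conclusion.* We have $\lambda(v)\le\log_2N$ everywhere, and $\lambda(v)+\delta(v)\le\log_2N$ off the spine. Thus $(2N)^{-50}\le\omega_v\le R+N^2$. Applying (10) at a vertex attaining $X$ yields

$$
\max_v|\psi_v|\le2^{10}(R+N^2)^2(2N)^{50}\varepsilon,
$$

which proves (7).

Let $\kappa=\Lambda^{2\lambda(o)}\le N^{146}$. So far, $0\le d_v\le2\kappa$ and $1/2\le k_v\le\kappa$. Replace $d_v$ by $2+d_v/(N\kappa)$ and $k_v$ by $k_v/(N\kappa)$. The corresponding affine change of $E$ leaves every $z_v$ unchanged, so (7) persists and the stated bounds hold. ∎

**Remark 1.** A spine can contain about $\log_2N$ wires. Losing a power of $N$ at each wire would give only $N^{O(\log N)}$. The bound is polynomial because passing from $P$ to a child $Q$ loses only the factor $\Gamma^{\lambda(P)-\lambda(Q)}$, and these factors telescope.

### 3.4 Control cost of heterogeneous-dynamic networks

**Theorem 2.** Let $\mathcal F$ be a finite library of controllable pairs of even order. There is $C=C(\mathcal F)$ such that every Network (1) over $\mathcal F$ on a leader-follower connected undirected unit-weight graph admits gains with $\|\alpha_i\|,\|\beta_i\|\le C$ and the following property. For every $T\ge n^C$, any state in the unit ball can be steered to any other in time $T$ by one scalar input $u$, common to all leaders, with

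$$
|u(t)|\le n^C/T,\qquad\|x(t)\|\le n^C\qquad(0\le t\le T).
$$

**Proof.** *Step 1: an oscillator network.* Replace agent $i$ by a set $V_i$ of $m_i/2$ pairwise nonadjacent vertices. Join all of $V_i$ to all of $V_j$ whenever $i\sim j$. Add a root $o$ adjacent to every vertex belonging to a leader. The resulting graph is connected and has $N$ vertices, where $n<N\le Cn$.

Apply Theorem 1, and then remove the row and column of $o$ from $D$, $K$ and $\mathcal A$. Let $\chi$ be the indicator of the leaders' vertices, and put

$$
H=D+K^{1/2}\mathcal AK^{1/2},\qquad\mathbf b=K^{1/2}\chi .
$$

Then $I\preceq H\preceq4I$ and $\|\mathbf b\|\le1$. Use (7) with $\psi=K^{1/2}\xi$, extended by $\psi_o=0$. The residual is $-\mathbf b^T\xi$ at $o$ and $K^{-1/2}(EI-H)\xi$ elsewhere. Hence, for some $\epsilon=n^{-C}$,

$$
\|(EI-H)\xi\|+|\mathbf b^T\xi|\ge\epsilon\|\xi\|\qquad\text{for all real }E,\xi.\tag{13}
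$$

This has three consequences.

- Every real unit eigenvector $\xi$ of $H$ has $|\mathbf b^T\xi|\ge\epsilon$.
- The eigenvalues of $H$ are simple and at least $\epsilon$ apart. Indeed, the span of any two orthonormal eigenvectors contains a unit vector orthogonal to $\mathbf b$, to which (13) applies.
- Distinct $v,v'\in V_i$ satisfy $|d_v-d_{v'}|\ge\epsilon$. To see this, take $E=d_v$ and $\xi=K^{-1/2}(\mathbf e_v-\mathbf e_{v'})$, for which $\mathcal AK^{1/2}\xi=0$ and $\mathbf b^T\xi=0$.

*Step 2: the gains.* For agent $i$, consider the model

$$
\ddot q_v=-d_vq_v+w_i\qquad(v\in V_i).\tag{14}
$$

Its controllability matrix $\hat{\mathcal C}_i$ has bounded entries and determinant $\pm\prod_{v<v'}(d_v-d_{v'})^2$. Thus $\|\hat{\mathcal C}_i^{-1}\|\le n^C$.

By pole placement, choose $\alpha_i^0$ so that $A_i-b_i(\alpha_i^0)^T$ has characteristic polynomial $\prod_{v\in V_i}(s^2+d_v)$. Since $\mathcal F$ is finite, $\|\alpha_i^0\|\le C$. The controllability matrix $\mathcal C_i$ of this closed-loop pair has bounded entries and the same determinant as that of $(A_i,b_i)$.

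Both pairs are controllable and have the same characteristic polynomial. Therefore $T_i=\hat{\mathcal C}_i\mathcal C_i^{-1}$ transforms the agent into (14), with $w_i=u_i+(\alpha_i^0)^Tx_i$. Moreover, $\|T_i\|\le C$ and $\|T_i^{-1}\|\le n^C$.

Define the gains by

$$
\beta_i^Tx_i=-\sum_{v\in V_i}k_vq_v,\qquad\alpha_i=\alpha_i^0-\deg(i)\beta_i .
$$

They are bounded, because $\|\beta_i\|\le C/N$. In the coordinates $\xi=K^{1/2}q$, Network (1) is exactly

$$
\ddot\xi=-H\xi+\mathbf bu.\tag{15}
$$

*Step 3: steering.* Put $y=(H^{1/2}\xi,\dot\xi)$. The map $x\mapsto y$ and its inverse have norms at most $n^C$. We have $\dot y=Jy+\hat{\mathbf b}u$, where $J$ is skew-symmetric and $\hat{\mathbf b}=(0,\mathbf b)$.

By Step 1, the eigenvalues of $J$ are at least $\epsilon/4$ apart. In an orthonormal eigenbasis of $J$, each coordinate of $\hat{\mathbf b}$ has modulus at least $\epsilon/\sqrt2$. Let $\Delta$ be the diagonal matrix of these coordinates. In this basis the controllability Gramian is $W_T=\Delta G\Delta^*$, where $G_{kk}=T$ and $|G_{kl}|\le8/\epsilon$ for $k\ne l$. For $T\ge32N/\epsilon$, diagonal dominance gives

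$$
W_T\succeq\tfrac14T\epsilon^2I .
$$

The standard input

$$
u(t)=\hat{\mathbf b}^T\exp\big(J^T(T-t)\big)W_T^{-1}\big(y_1-\exp(JT)y_0\big)
$$

steers $y_0$ to $y_1$ and satisfies $|u(t)|\le4(\|y_0\|+\|y_1\|)/(T\epsilon^2)$. Also, $\|y(t)\|\le\|y_0\|+\int_0^T|u|$. Returning to $x$ proves the theorem. ∎

**Corollary 1.** In the setting of Theorem 2, a static feedback from the leaders' states to $u$ places every eigenvalue of the network in the half-plane $\operatorname{Re}\mu\le-n^{-C}$.

**Proof.** In (15), take $u=-\mathbf b^T\dot\xi$, which depends only on the leaders' states. An eigenvalue $\mu$ satisfies $(\mu^2I+\mu\mathbf b\mathbf b^T+H)\xi=0$ for a complex unit vector $\xi$. Put $a=|\mathbf b^T\xi|\le1$ and $E=\xi^*H\xi\in[1,4]$. Then $\mu^2+a^2\mu+E=0$, so $\operatorname{Re}\mu=-a^2/2$ and $|\mu|\le2$.

Furthermore, $(H-EI)\xi=\mu a^2\xi-\mu\mathbf b\mathbf b^T\xi$ has norm at most $4a$. Applying (13) to the real and imaginary parts of $\xi$ gives $\epsilon\le10a$. Hence $\operatorname{Re}\mu\le-\epsilon^2/200$. ∎

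An odd-order agent has a real pole under every local feedback. The next theorem turns this fact into a lower bound, using polynomial approximation as in the eigenvalue-clustering bounds of [10].

**Theorem 3.** Let $\mathcal F$ be a finite library. Consider a star over $\mathcal F$ whose center is the only leader and whose $n-1$ leaves have odd order. Its cost is at least $\exp(c\sqrt n)$, where $c=c(\mathcal F)>0$.

**Proof.** Suppose the network is $M$-controllable in time $T\le M$. Let agent $1$ be the center, and put $y=\beta_1^Tx_1$. Along any transfer allowed by Definition 2, the Cauchy–Schwarz inequality gives $\int_0^T|y|\le M^2$.

For each leaf, $A_i-b_i(\alpha_i+\beta_i)^T$ has a real eigenvalue $\mu_i$ with $|\mu_i|\le CM$. Let $w_i$ be a corresponding real unit left eigenvector. Then $\zeta_i=w_i^Tx_i$ satisfies

$$
\dot\zeta_i=\mu_i\zeta_i+a_iy,\qquad|a_i|\le C.
$$

Classify the leaves by whether $\mu_i>0$, and by which of the intervals $[0,1/M]$ and $(2^j/M,2^{j+1}/M]$, $j\ge0$, contains $|\mu_i|$. There are at most $C\log M$ classes. Fix a class with $p\ge(n-1)/(C\log M)$ members, and let $\bar\mu$ be the right endpoint of its interval. For its members, expand

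$$
\exp(-|\mu_i|t)=\exp(-\bar\mu t)\sum_{j\ge0}\frac{\big((\bar\mu-|\mu_i|)t\big)^j}{j!}.
$$

For $0\le t\le T$, the terms with $j\ge p-1$ contribute at most $2^{1-p}\exp\big((\bar\mu-2|\mu_i|)t\big)\le6\cdot2^{-p}$.

Choose a unit vector $(\gamma_i)\in\mathbb R^p$ with $\sum_i\gamma_ia_i|\mu_i|^j=0$ for $0\le j\le p-2$. Then

$$
h(t)=\sum_i\gamma_ia_i\exp(-|\mu_i|t)\quad\text{satisfies}\quad|h(t)|\le C\sqrt p\,2^{-p}\quad(0\le t\le T).
$$

Let $x^*$ be the unit vector with blocks $\gamma_iw_i$ on this class and zero blocks elsewhere. If the class has $\mu_i\le0$, steering $0$ to $x^*$ gives $1=\int_0^Th(T-t)y(t)\,dt$. Otherwise, steering $x^*$ to $0$ gives $1=-\int_0^Th(t)y(t)\,dt$.

In both cases $1\le C\sqrt p\,2^{-p}M^2$, so $p\le C\log M$. Therefore $n-1\le C(\log M)^2$. ∎

**Theorem 4.** For a finite library $\mathcal F$, the following are equivalent.

i) There is $C$ such that every Network (1) over $\mathcal F$ on a leader-follower connected undirected unit-weight graph has cost at most $n^C$.

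ii) Every pair in $\mathcal F$ is controllable and has even order.

**Proof.** *Sufficiency of ii):* Apply Theorem 2 with $T=n^C$ and enlarge $C$.

*Necessity of ii):* A network containing an uncontrollable agent has infinite cost. If $\mathcal F$ contains a model of odd order, stars built from it violate i), by Theorem 3. ∎

**Corollary 2.** Let $\mathcal F$ be any finite library. Add one integrator at the input of each odd-order agent, and apply protocol (1) to the extended agents on an undirected unit-weight graph. If all its agents are controllable and the graph is leader-follower connected, the network has cost at most $n^{C(\mathcal F)}$. Otherwise its cost is infinite.

**Proof.** The extended pair is $\left(\begin{pmatrix}A&b\\0&0\end{pmatrix},\begin{pmatrix}0\\1\end{pmatrix}\right)$. By the PBH test, it is controllable exactly when $(A,b)$ is. Theorem 2, applied to the controllable models of the extended library, gives the bound. An uncontrollable agent, or a component without a leader, makes the network uncontrollable for all gains. ∎

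Thus, on unit-weight graphs, the two conditions found in [1] also characterize polynomial-cost controllability, once the local feedback is tunable and each agent may use one extra state.

## 4 Examples

**Example 1.** Bounded gains that achieve controllability may still require exponential effort. Take double integrators on a path led by agent $1$, and choose gains giving

$$
\ddot\xi=-H\xi+\mathbf e_1u,\qquad H=3I+\mathcal A+3\mathbf e_n\mathbf e_n^T .
$$

This system is controllable, since $H$ is tridiagonal with nonzero off-diagonal entries. The largest eigenvalue of $H$ is at least $6$. Its positive unit eigenvector, with $\psi_0=0$, satisfies $\psi_{j+1}\ge3\psi_j-\psi_{j-1}$ for $j<n$. By induction $\psi_{j+1}\ge2\psi_j$, so $\psi_1\le2^{1-n}$. Reaching the velocity $\psi$ from rest therefore requires $\int_0^T|u|\ge2^{n-1}$. One detuned agent is enough to cause this.

**Example 2.** Consider the cycle $0,1,\dots,7$ with root $0$. One possible deletion order in Section 3.1 is the following.

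| vertex | 4 | 3 | 5 | 2 | 6 | 1 | 7 | 0 |
|---|---|---|---|---|---|---|---|---|
| parent | 5 | 2 | 6 | 1 | 7 | 0 | 0 | – |
| $s_v$ | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 8 |
| level | 0 | 0 | 1 | 1 | 1 | 1 | 2 | 3 |

The wires are $(0)$, $(7)$, $(6,5)$, $(4)$, $(1,2)$ and $(3)$. The two arms receive disjoint frequency windows, which breaks the reflection symmetry. The non-tree edge $\{3,4\}$ stays in the network. At every frequency, at least one of its endpoints is off the spine and satisfies (9).

## 5 Conclusions

On undirected unit-weight graphs, local gains can make a network of controllable even-order agents from a finite library controllable at polynomial cost, without changing any link. Leader-follower connectedness is the only condition on the topology. Even order is necessary for a guarantee covering all such graphs, and one extra integrator supplies it.

The exponent obtained here is far too large for practical design and has not been optimized. The proof uses equal weights along the wires, symmetry of the links, and the freedom to choose $\alpha_i$. It leaves open the cases of arbitrary prescribed weights, directed graphs, and the fixed choice of $\alpha_i$ made in [1].
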